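# On How Much Coherence Generalization Needs in Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** How well aligned must per-example gradients be before their alignment guarantees generalization? We study this question for the coherence metric of Chatterjee and Zielinski. Our setting is gradient flow with the logistic or exponential loss, on fully connected, bias-free ReLU networks of depth $D$ with unit-norm inputs.

If the loss on $m$ training examples tends to zero and their coherence is eventually at least $\bar\alpha$, then with high probability the limiting test error is $\tilde O(1/(m\bar\alpha^D))$. This holds at any width and from any initialization.

Our main result is that, for every odd $D\ge3$ and $\bar\alpha\le(\log m)^{-5}$, this rate is optimal up to polylogarithmic factors. It remains optimal when coherence is at least $\bar\alpha$ on every layer and every cut of the network throughout training. The example has polynomial width and an initialization that is hand-built but independent of the sample. For even $D\ge4$, we show that the optimal exponent lies between $D-1$ and $D$.

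## 1. Introduction

Chatterjee and Zielinski (2022) propose that gradient descent generalizes when the gradients of different examples reinforce each other. They measure this by a coherence $\alpha\in[0,1]$, which equals $1/m$ for $m$ orthogonal gradients and $1$ for identical ones. For a ResNet-50, they find that $m\alpha$ peaks near $40$ on real images and usually stays below $5$ on noise, with $m=50{,}000$.

Their generalization theorem barely distinguishes these two cases. It depends on coherence through $\sqrt{1-\alpha}$, which is almost $1$ in both, and it grows exponentially with training time. They ask for a tighter bound, and for one that uses only the training set. They also conjecture that the coherence of individual layers, or of a least coherent cut of the network, is the right ingredient. This leads to our question:

> **What is the strongest guarantee on test error that a given level of coherence can provide?**

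We split it in two.

**Q1.** Does coherence on the training set control the test error at convergence, without reference to width, weight norms or training time?

**Q2.** How much is gained by knowing that every layer and every cut was coherent during the entire run?

For gradient flow on ReLU networks of depth $D$, in the setting of Section 4, our answers are as follows.

**A1. It does. If the training loss tends to zero and coherence stays above $\bar\alpha$, about $\bar\alpha^{-D}$ examples suffice.**

**A2. At odd depth $D\ge3$, in the worst case over distributions and initializations, the gain is at most polylogarithmic. A network can have coherence about $m^{-1/D}$ on every cut throughout training and still reach 98% test error.**

## 2. The Argument, Informally

A ReLU network with a large output has a large gradient. If the per-example gradients are coherent, their average is also large. The loss then falls quickly relative to the growth of the weights, which forces a large normalized margin. Each layer costs a factor $\sqrt{\bar\alpha}$ in this calculation, and A1 follows from a margin bound.

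The calculation looks wasteful, since it uses coherence only to bound weight norms. To show that it is not, we start with about $N$ copies of a small learning problem, which we call a *cell*. Each cell has a few examples that are sampled often. The cells supply essentially all of the gradient, so every cut has coherence about $1/N$.

In alternate layers, the cells share some neurons. Inhibition prevents an example of one cell from activating another cell, so the cells train independently. Other inputs, which we call *lookup points*, avoid the inhibition and pass through all the cells at once. They gain a factor $\sqrt N$ per layer.

The gradients of the lookup points are always negligible. In the first instant of training, however, they decide which of certain neurons switch on, and these decisions record the Fourier coefficients of the sample. The recorded signal has size about $1/\sqrt m$. Coherent training then builds an amplifier of gain $N^{D/2}$ around it. When $N^D$ exceeds $m$, the network ends up correct on exactly those lookup points that it has seen.

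> **The examples that supply the gradient need not be the examples that get memorized.**

## 3. An Illustrative Example

**Example 1 (Parallel paths).** Take $N$ orthonormal inputs with label $+1$, each appearing $m/N$ times. Give each input its own path of $D$ weights, all equal to $r>0$. Set all other weights to zero and use $\sigma'(0)=0$. Gradient flow increases $r$ and changes nothing else.

Distinct inputs have orthogonal gradients, so $\alpha=1/N$ in every layer. Each margin is $r^D$, and each layer has Frobenius norm $r\sqrt N$. The margin divided by the product of the layer norms is therefore exactly $\alpha^{D/2}$. ∎

Lemma 4 shows that this is the smallest possible value. Of course, this network memorizes nothing beyond its $N$ inputs. The work in the lower bound is to make gradient flow use all the capacity that such a small margin allows.

## 4. Coherence on Layers and Cuts

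Inputs have unit norm and labels are $\pm1$. The network is
$$f_w(x)=W_D\,\sigma(W_{D-1}\cdots\sigma(W_1x)),$$
where $\sigma$ is the ReLU and all entries of $w=(W_1,\dots,W_D)$ are trained. The test error is $\mathrm{err}(w)=\Pr[yf_w(x)\le0]$.

Given $m$ i.i.d. examples, write $u_i=y_if_w(x_i)$ for their margins and $g_i=\ell'(u_i)\nabla u_i$ for their gradients. The loss is $\ell(u)=e^{-u}$ or $\ell(u)=\log(1+e^{-u})$. In both cases,
$$e^{-u}/2\le|\ell'(u)|\le e^{-u}\qquad(u\ge0).$$

**Gradient flow.** A *gradient flow* is a locally absolutely continuous curve with $\dot w=-\frac1m\sum_ig_i$ for almost every $t\ge0$. At a kink, $\nabla u_i$ may be any convex combination of the vectors that backpropagation returns with values $\sigma'(0)\in[0,1]$. This includes the Clarke flows, so a flow exists from every initialization. The chain rule holds almost everywhere, because an absolutely continuous preactivation has derivative zero almost everywhere on its zero set.

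**Coherence.** We use the metric of Chatterjee and Zielinski on the training sample:
$$\alpha(t)=\frac{\|\frac1m\sum_ig_i\|^2}{\frac1m\sum_i\|g_i\|^2}.$$

Let $U$ be a set of neurons that contains the inputs but not the output. The weights with exactly one endpoint in $U$ form a *cut* $K$. We write $\alpha_K$ for the coherence computed from the coordinates in $K$. Every layer is a cut, and $\alpha$ is a convex combination of the layer coherences. Hence $\alpha\ge\min_K\alpha_K$.

## 5. Bounding the Test Error with $\alpha$

**Theorem 1 (Upper bound).** *Fix a depth $D\ge1$, any widths, a distribution, $m\ge3$, and $\bar\alpha,\delta\in(0,1]$. With probability at least $1-\delta$ over the sample, the following holds. Every gradient flow whose training loss tends to zero, and which has $\alpha(t)\ge\bar\alpha$ for almost all large $t$, satisfies*
$$\limsup_{t\to\infty}\mathrm{err}(w(t))\le C\left(\frac{D\log^3m}{m\,\bar\alpha^D}+\frac{\log(1/\delta)}m\right),$$
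*where $C$ is an absolute constant.*

*Proof.* See Appendix A. ∎

The hypothesis involves only the whole-network coherence, and only late in training. One might expect much more from finer information.

## 6. A Matching Lower Bound at Odd Depth

**Theorem 2 (Coherent memorization).** *Let $D\ge3$, and let $D'$ be the largest odd integer that is at most $D$. There is $c_D>0$ such that the following holds for all large $m$ and all $\pi\in[100(\log m)/m,\ 0.99]$.*

*There are a distribution, a depth-$D$ architecture with $\mathrm{poly}(m)$ neurons, and a fixed initialization such that, with probability at least $1-1/m$ over the sample, every gradient flow from that initialization has these properties:*

1. *For every cut $K$ and almost every $t\ge0$,*
$$\alpha_K(t)\ge c_D\,(\pi m)^{-1/D'}(\log m)^{-4}.$$
2. *The training error is always zero, and the training loss tends to zero.*
3. *The test error is zero at $t=0$, and is at least $\pi(1-1/m)$ for all large $t$.*

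*Proof.* See Appendices B–D. ∎

To compare the theorems, call a flow *$\bar\alpha$-coherent* if its training loss tends to zero and $\alpha_K(t)\ge\bar\alpha$ for every cut and almost every time. Consider the numbers that bound the limiting test error of all such flows with probability at least $1/2$, for every distribution, depth-$D$ architecture and fixed initialization. Let $\mathcal E_D(\bar\alpha,m)$ be their infimum.

**Corollary 3.** *For $D\ge3$, large $m$ and $\bar\alpha\le(\log m)^{-5}$, with constants depending only on $D$,*
$$\min\Big\{1,\frac{(\log m)^{-4D'}}{m\,\bar\alpha^{D'}}\Big\}\ \lesssim\ \mathcal E_D(\bar\alpha,m)\ \lesssim\ \min\Big\{1,\frac{\log^3m}{m\,\bar\alpha^{D}}\Big\}.$$

*Proof.* Apply Theorem 1 with $\delta=1/2$. Apply Theorem 2 with $\pi=\min\{1/2,\ (c_D/(\bar\alpha\log^4m))^{D'}/m\}$, which lies in the allowed range. ∎

Chatterjee and Zielinski read $m\alpha$ as the number of examples that each example helps. In those terms:

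> **At odd depth $D\ge3$, a worst-case guarantee begins when each example helps about $m^{1-1/D}$ others.**

## 7. Comparison with Earlier Work

**Alignment of per-example gradients.** The reciprocal of $\alpha$ is, up to normalization, the gradient diversity of Yin et al. (2018). The bound of Chatterjee and Zielinski (2022) builds on the stability analysis of Hardt et al. (2016). It covers discrete steps on general smooth losses and uses population coherence, so its hypotheses differ from ours. Liu et al. (2020) relate a similar statistic to generalization over one step. Neu et al. (2021) and Yang and Chaudhari (2025) study generalization through gradient statistics accumulated along the trajectory. Mehta et al. (2021) report experiments in which gradient diversity did not track generalization. We know of no earlier work that determines the worst-case test error at a given coherence.

**Margins.** Comparing the growth of the weights with that of $\log(1/\text{loss})$ is the method of Lyu and Li (2020); see also Ji and Telgarsky (2020). Their limit directions are KKT points of the margin problem, which need not maximize the margin (Vardi et al., 2022). Lemma 4 bounds the margin of whichever limit is reached. Its gradient inequality resembles the sharpness bound of Mulayoff and Michaeli (2020) for linear networks. The passage from margin to test error is due to Srebro et al. (2010) and Golowich et al. (2018). The latter also prove lower bounds for norm-bounded classes, but these do not concern what coherent training can reach.

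**Ingredients of the construction.** Writing the sample into the iterate is an idea from stochastic convex optimization (Feldman, 2016; Amir et al., 2021; Schliserman et al., 2024). Bubeck et al. (2020) showed that total weight about $\sqrt m$ suffices to memorize $m$ well-dispersed points. We also use the conservation law of Du et al. (2018), neuron duplication (Fukumizu and Amari, 2000), and the idea of recovering weights from adjacent linear regions (Rolnick and Kording, 2020).

## 8. Discussion and Open Problems

Coherence does bound the test error at convergence, but the level required rises quickly with depth. Minimum coherence cuts do not change the exponent at odd depth. For scale, $m\alpha=40$ at $m=50{,}000$ gives $\alpha^{-3}\approx2\times10^9$, although ResNets lie outside our setting. Three questions remain.

1. **Random initialization.** Our initialization is carefully arranged and contains extremely large weights. A better bound for standard initializations is not excluded, but its proof must use more than their independence from the sample.
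2. **Even depth.** The exponents differ by one for even $D\ge4$, and we give no lower bound for $D=2$.
3. **Practical training.** Both theorems concern gradient flow as $t\to\infty$. Theorem 1 says nothing when coherence returns to $1/m$ at the end of training, as it does in the experiments of Chatterjee and Zielinski.

## Appendix A. Proof of the Upper Bound

**Lemma 4 (Coherence implies margin).** *If the training loss tends to zero and $\alpha(t)\ge\bar\alpha$ for almost all large $t$, then*
$$\liminf_{t\to\infty}\frac{\min_iu_i}{\prod_l\|W_l\|_F}\ge\bar\alpha^{D/2}.$$

*Proof.* Consider a unit input with output $f\ne0$. Let $h_0=x,h_1,\dots,h_D=f$ be its activations, all of which are nonzero vectors. Backpropagation gives $\nabla_{W_l}f=d_lh_{l-1}^\top$ with $d_l\cdot h_l=f$. Therefore
$$h_l^\top(\nabla_{W_l}f)\,h_{l-1}=f\,\|h_{l-1}\|^2,$$
and this identity survives convex combinations. So $\|\nabla_{W_l}f\|\ge|f|\,\|h_{l-1}\|/\|h_l\|$. The product of these bounds is $|f|^{D-1}$, and the AM–GM inequality gives
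$$\|\nabla f\|^2\ge D\,|f|^{2-2/D}.\tag{1}$$

Let $L$ be the training loss and $F=\log(1/L)$. As $t\to\infty$, both $\ell(u_i)$ and $|\ell'(u_i)|$ equal $(1+o(1))e^{-u_i}$. The minimum margin is $F+O(1)$. So is the average margin with weights proportional to $|\ell'(u_i)|$, since $ve^{-v}\le1$. By homogeneity,
$$\frac{d}{dt}\|w\|^2=\frac{2D}m\sum_i|\ell'(u_i)|\,u_i=(2+o(1))\,DLF.$$
By (1) and Cauchy–Schwarz,
$$\dot F=\frac{\alpha(t)}{Lm}\sum_i\|g_i\|^2\ge(1-o(1))\,\bar\alpha DLF^{2-2/D}.$$
Hence $\frac d{dt}\|w\|^2\le(1+o(1))\frac D{\bar\alpha}\frac d{dt}F^{2/D}$. Integrating and applying AM–GM again,
$$\prod_l\|W_l\|_F\le(\|w\|^2/D)^{D/2}\le(1+o(1))\,\bar\alpha^{-D/2}F.\qquad∎$$

*Proof of Theorem 1.* We use two published results.

- Depth-$D$ ReLU networks with every $\|W_l\|_F\le1$ have worst-case Rademacher complexity $\mathcal R_m\le(\sqrt{2D\log2}+1)/\sqrt m$ on unit inputs (Golowich et al., 2018, Theorem 1).
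- For an $H$-smooth loss with values in $[0,1]$, with probability at least $1-\delta$, every hypothesis with zero empirical loss has expected loss $O(H\mathcal R_m^2\log^3m+\log(1/\delta)/m)$ (Srebro et al., 2010, Theorem 1).

Take a smooth ramp that equals $1$ at nonpositive margins and $0$ at margins above $\bar\alpha^{D/2}/2$. It has $H=O(\bar\alpha^{-D})$. By Lemma 4, the network with normalized layers has zero empirical ramp loss for all large $t$. ∎

## Appendix B. The Cell

From now on $D\ge3$. In Appendices B and C, implicit constants depend only on $D$.

A cell consists of a fully connected *core* $V_1,\dots,V_D$ and one extra first-layer *memory neuron*. Each hidden layer of the core has an excitatory neuron $\mathsf e$ and two inhibitory neurons $\mathsf i,\mathsf i'$. Layer 2 also has a *port* $\mathsf p$. These neurons are *special*, and the other core neurons are *ordinary*.

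The memory neuron has incoming weights $hx_0$, for a fixed unit vector $x_0$. It has one outgoing weight $a$, which goes to $\mathsf p$. The parameters of the cell are $\theta=(V_1,\dots,V_D,h,a)$.

For a hidden neuron $v$, let $S_v$ be the linear map that keeps the incoming weights of $v$, negates its outgoing weights, and zeroes the rest. The rescaling $\exp(tS_v)$ preserves the function. Gradients therefore conserve the imbalance $B_v(\theta)=\theta\cdot S_v\theta$.

**Lemma 5 (The cell).** *There is a cell $\theta^*$ with $\|\theta^*\|=1$, all $B_v(\theta^*)=0$, $V_1$ positive diagonal, and $h=a=s>0$. There are also $\gamma>0$, a vector $\nu$, and a finite set $E$ of labelled unit vectors containing $(x_0,+1)$, with the following properties.*

**(a) Patterns.** *Every $x\in E$ has margin $u_x(\theta^*)=\gamma$, satisfies $\nu\cdot x>0$, and has no zero preactivation. In each hidden layer it activates an ordinary neuron or $\mathsf p$. If $x\ne x_0$, then $x\cdot x_0<0$. On $x_0$, the only active neuron of layer 2 is $\mathsf p$.*

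**(b) Inhibition.** *On every $x\in E$, the neurons $\mathsf e,\mathsf i,\mathsf i'$ of any odd hidden layer send a negative total input to each neuron of the next layer. On $x_0$, their total input to $\mathsf p$ is below $-20s^2$.*

**(c) An uninhibited route.** *The outgoing weight vector of the first-layer $\mathsf e$ lies in an open cone $\mathcal C$ with this property. If the preactivation of layer 2 lies in $\mathcal C$, the active neurons are $\mathsf e,\mathsf p$ in layer 2 and only $\mathsf e$ in later hidden layers. The output is then a linear function $\Phi$ of that preactivation, with coefficient $\Gamma>0$ at $\mathsf p$.*

**(d) Rigidity.** *If $\Delta\ne0$ is orthogonal to $\theta^*$ and to every $S_v\theta^*$, then $\Delta\cdot\nabla u_x(\theta^*)<0$ for some $x\in E$.*

*Proof.* **The core.** We build it backward from the output and finish with $V_1=I$. If layer $l+1$ has $d$ neurons, layer $l$ gets $4d$ ordinary neurons, whose columns in $V_{l+1}$ are $[I,I,-I,-I]$. Thus every $V_l$ has full row rank.

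Moreover, any preactivation vector of layer $l+1$ can be *lifted* to one of layer $l$ that produces it. In a lift we may prescribe all special coordinates, set at most one ordinary coordinate to $-1/2$, and keep the other ordinary coordinates at least $1$.

The special columns are chosen as follows.

- The columns of $\mathsf i,\mathsf i'$ have entries below $-2$.
- The column of $\mathsf e$ has entries in $(-1,1)$. They are positive in the rows of $\mathsf e$, $\mathsf p$ and the output, and negative in all other rows.
- The column of $\mathsf p$ is a lift of the output $1$ to layer 3, with all special preactivations equal to $1$ and all ordinary ones at least $1$. For $D=3$ it is the number $1$.
- The weight from $\mathsf e$ to $\mathsf p$ is small enough that (c) holds.

Now delete the ReLUs from the core. Let $\beta\cdot x$ be its output, $\varphi_v\cdot x$ the value of neuron $v$, and $\delta_v$ the derivative of the output with respect to that value. We can arrange that every $\delta_v\ne0$ during the backward construction. This is automatic for ordinary neurons, and $\delta_{\mathsf p}=1$. For $\mathsf e,\mathsf i,\mathsf i'$, it only removes a hyperplane from an open set of allowed columns.

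**The inputs.** For each hidden core neuron $v$, lift the output $0$ to an input $\bar x_v$. Give $v$ preactivation $-1/2$ and all other special neurons preactivation $1$. Define $\bar x_\emptyset$ in the same way, with no inactive neuron. Near $\bar x_v$ the core computes $\beta_v\cdot x$, where
$$\beta_v=\beta-\delta_v\varphi_v,\qquad\beta_\emptyset=\beta.$$

Next take the layer-2 vector that equals $-1/10$ at $\mathsf p$ and $-1$ elsewhere. Lift it to an input $\bar x_0$ with coordinate $1$ at $\mathsf i$ and coordinates $-T$ at $\mathsf e,\mathsf i'$. Its ordinary coordinates do not depend on $T$. The $\mathsf e$ and $\mathsf i'$ coordinates of each $\bar x_v$ sum to at least $1/2$, so $\bar x_0\cdot\bar x_v<0$ for large $T$. Let $\nu$ sum two ordinary coordinates. It is positive on all these inputs.

Write $\hat x_v$ and $\hat x_0$ for the normalized inputs. Choose $a,h>0$ with $ah=1/(10\|\bar x_0\|)$. With $x_0=\hat x_0$, the preactivation of $\mathsf p$ on $x_0$ is exactly zero, and the input from $\mathsf i$ is below $-20ah$.

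Minimize $\|\theta\|$ over rescalings. The minimum is attained because every neuron lies on an input–output path of nonzero weights. At the minimum all $B_v$ vanish. Normalize to obtain $\theta^*$.

As $x_0$ moves on the sphere near $\hat x_0$, the preactivation of $\mathsf p$ on $x_0$ is $s^2$ plus a linear form in $x_0$. That form is negative at $\hat x_0$, so it has no local maximum there. For each small $\gamma>0$ we can therefore choose $x_0$ with output $\gamma$, so that $x_0\to\hat x_0$ as $\gamma\to0$.

Let $E_\gamma$ consist of this $x_0$ and all unit vectors with output $\pm\gamma$ in fixed small neighborhoods of the $\hat x_v$. Label them by the sign of the output. Properties (a) and (b) hold on $E_\gamma$.

**Rigidity.** We claim that (d) holds for $E_\gamma$ when $\gamma$ is small. Compactness of the unit sphere then gives a finite subset $E$, to which we add $x_0$.

Suppose not. Then, along a sequence $\gamma\to0$, there are unit directions as in (d) in which no margin has a negative derivative. We may assume that they converge to $\Delta$. Primes will denote directional derivatives at $\theta^*$.

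Let $x\perp\beta_v$ be a unit vector near $\hat x_v$, and put $\tau=\gamma/\|\beta_v\|$. Both points $\sqrt{1-\tau^2}\,x\pm\tau\beta_v/\|\beta_v\|$ belong to $E_\gamma$, with opposite labels. Hence
$$\sqrt{1-\tau^2}\,|\beta_v'\cdot x|\le\tau\,\beta_v'\cdot\beta_v/\|\beta_v\|.$$
In the limit direction, this gives $\beta_v'=c_v\beta_v$ with $c_v\ge0$.

Subtract $(c_\emptyset/D)\theta^*$ from $\Delta$, so that $\beta'=0$ and $\beta_v'=(c_v-c_\emptyset)\beta_v$. In a layer with $d\ge2$ neurons, the vectors $\delta_v\varphi_v$ are linearly independent and sum to $\beta$. The $\beta_v$ of that layer are therefore independent and sum to $(d-1)\beta$. Differentiating this sum shows that $c_v=c_\emptyset$.

Thus $(\delta_v\varphi_v)'=0$, so $\varphi_v'$ is a multiple of $\varphi_v$. Subtracting a combination of the $S_v\theta^*$ makes every $\varphi_v'$ zero. Now $(V_l\cdots V_1)'=0$ for all $l$, and full row rank gives $V_l'=0$. Only the coordinates $h,a$ remain, so
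$$\Delta=\frac{c_\emptyset}D\theta^*+\sum_vt_vS_v\theta^*+\vartheta\,(0,\dots,0,s,s),$$
where the sum now includes the memory neuron.

The margin of $x_0$ is $\delta_{\mathsf p}$ times the preactivation of $\mathsf p$, and that preactivation vanishes in the limit. So the condition at $x_0$ becomes $2\vartheta s^2\delta_{\mathsf p}\ge0$, that is, $\vartheta\ge0$. But
$$0=\Delta\cdot\theta^*=c_\emptyset/D+2\vartheta s^2.$$
Hence $c_\emptyset=\vartheta=0$. Then $\Delta$ lies in the span of the $S_v\theta^*$ and is orthogonal to it, a contradiction. ∎

Near $\theta^*$, each $u_x$ is a homogeneous polynomial of degree $D$. Fix a small $\varepsilon\le s/4$ such that, within distance $\varepsilon$ of $\theta^*$, the signs in (a) persist and all margins lie in $[0.9\gamma,1.1\gamma]$. We also require (b) to hold when the activations and the outgoing weights come from two different points of this ball. Put
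$$\rho(t)=\big(\gamma^{-1}\log(e+t)\big)^{1/D}.$$

**Lemma 6 (Stability of the cell).** *If $\varepsilon$ is small enough, there is $\varepsilon_1\in(0,\varepsilon)$, depending only on $D$, with the following property. For each $m$ and each sufficiently large $R$, there are $\iota,C_*>0$ and a bounded function $d_*(t)\downarrow0$ as follows. Suppose that $p_x\in[1/m,1]$, that $\|\theta(0)-R\theta^*\|\le\varepsilon_1R$, and that on an interval starting at $0$,*
$$\Big\|\dot\theta-\sum_{x\in E}p_x|\ell'(u_x)|\nabla u_x\Big\|\le\iota(1+t)^{-4}.$$
*Then, on that interval,*
$$\|\theta\|\ge\frac R2,\qquad\Big\|\frac\theta{\|\theta\|}-\theta^*\Big\|\le\varepsilon,\qquad u_x\le3\log(1+t)+2C_*,\qquad\Big\|\frac{\theta(t)}{\rho(t)}-\theta^*\Big\|\le d_*(t).$$

*Proof.* Write $r=\|\theta\|$, $\hat\theta=\theta/r$, $d=\|\hat\theta-\theta^*\|$ and $B=(B_v)_v$. The inner products of $\hat\theta-\theta^*$ with $\theta^*$ and with each $S_v\theta^*$ are $O(d^2+\|B(\hat\theta)\|)$. By (d) and compactness, there is $c_1>0$ such that, for small $d$,
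$$\min_xu_x(\hat\theta)\le\gamma-2c_1d+O(\|B(\hat\theta)\|).\tag{2}$$

Put $U=\gamma r^D$ and $Z=\sum_xp_x|\ell'(u_x(\theta))|$. We work up to the first time at which $d=\varepsilon$, $r=R/2$ or $U=2\log(1+t)+C_*$. Until then,
$$(2m)^{-1}e^{-1.1U}\le Z\le|E|\,e^{-0.9U}.$$
For small $\iota$, the error in the equation for $\dot\theta$ is therefore at most $Z$, and it changes $B(\theta)$ by at most $1$ in total. In particular, $\|B(\hat\theta)\|=O(\varepsilon_1R^2/r^2)$.

Let $\bar u$ and $G$ be the averages of $u_x(\hat\theta)$ and $\nabla u_x(\hat\theta)$ with weights $p_x|\ell'(u_x(\theta))|/Z$. Since $ve^{-v}\le1$,
$$\bar u\le\min_xu_x(\hat\theta)+2m|E|\,r^{-D}.$$
Change time by $d\tau=Zr^{D-2}dt$. Homogeneity gives
$$\frac{d\log r}{d\tau}=D\bar u+O(r^{1-D})\asymp1,\qquad\frac{d\hat\theta}{d\tau}=G-D\bar u\,\hat\theta+O(r^{1-D}).$$
Taylor's theorem gives $G\cdot(\hat\theta-\theta^*)\le\bar u-\gamma+O(d^2)$, and $\hat\theta\cdot(\hat\theta-\theta^*)\ge0$. Using (2), for small $\varepsilon$ and large $R$,
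$$\frac12\frac{d(d^2)}{d\tau}\le-c_1d+O(\varepsilon_1R^2/r^2).$$
So $r$ grows exponentially in $\tau$. If $\varepsilon_1$ is small, $d$ never reaches $\varepsilon$ and decays exponentially in $\tau$.

Finally, $\dot U\asymp Zr^{2D-2}$. The upper bound on $Z$ gives $\dot U=O(e^{-U/2})$. Hence $U<2\log(1+t)+C_*$ if $C_*$ is large in terms of $R$, and the stopping time is never reached.

The lower bound on $Z$ shows that $U\to\infty$, and therefore that $\tau\to\infty$ and $d\to0$. These limits are uniform over the solutions considered. Then $\log\dot U=-(1+o(1))U$, which integrates to $U=(1+o(1))\log t$, again uniformly. ∎

## Appendix C. The Network and Its Limit

Write $D'=2q+1$, and set
$$k=\lceil2\log_2m\rceil,\qquad M=2^k,\qquad N=\lceil(C_0k^9\pi m)^{1/D'}\rceil,$$
where $C_0$ is a large constant.

**Copies of the cell.** We use $k+4$ blocks: *read* blocks named $1,\dots,k,+,-$, one *write* block, and one *carrier* block. Each block has $N$ positive and $N$ negative copies of the cell. A negative copy has its labels and output weights negated. The input space is the orthogonal sum of the input spaces of the copies and one extra space $\mathbb R^M$.

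In layer 1, each of $\mathsf e,\mathsf i,\mathsf i'$ is shared by all copies. In layers $3,5,\dots,2q-1$, each is shared by all copies of the same sign. The output is shared, and all other neurons of a copy are private. No two shared neurons lie in adjacent layers, so every weight belongs to at most one copy.

**Memory neurons.** Give the private memory neuron of each copy the index $j=0$. We add a set $J$ of further first-layer memory neurons, which will serve several copies at once.

Let $\xi_*=\sqrt{8k/(\pi m)}\le1$. Split $[-\xi_*,\xi_*]$ into $4M$ equal intervals, and let $\Xi$ contain one irrational number from each. The indices in $J$ are
$$j=(I,\tau,\xi,\omega),\qquad\emptyset\ne I\subseteq[k],\quad\tau\in\{0,\dots,k\},\quad\xi\in\Xi,\quad\omega=\pm1.$$
Put $b_0=1$, $b_1=-3$, and $b_\tau=4(-1)^\tau$ for $\tau\ge2$. Then, for $z\in\{0,1\}^k$,
$$\chi_I(z):=(-1)^{\sum_{i\in I}z_i}=\sum_{\tau=0}^kb_\tau\,\sigma\Big(\sum_{i\in I}z_i+1-\tau\Big).\tag{3}$$

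Let $\lambda=\varepsilon_1/(2k\sqrt{|J|})$. The table defines a number $A_{cj}\ge0$ for each copy $c$ and each $j\in J$. It also defines the lookup point $x_z$ for each $z\in\{0,1\}^k$.

| Block of $c$ | $A_{cj}/\lambda$ | Component of $x_z$ in the space of $c$ |
|---|---|---|
| read $i$ | $\mathbf 1[\omega=1,\ i\in I]$ | $\eta z_ix_0$ |
| read $+$ | $\mathbf 1[\omega=1]$ | $\eta x_0$ |
| read $-$ | $\tau\,\mathbf 1[\omega=1]$ | $-\eta x_0$ |
| write | $\lvert b_\tau\rvert$ | $\kappa\,\mathrm{sgn}(c)\,x_0$ |
| carrier | $0$ | $C_1k\eta\,\zeta$ |

Here $\zeta$ equals $+1$ at $\mathsf e$ and $-1$ elsewhere, $C_1$ is a large constant, and $\kappa>0$ is tiny. We choose $\eta\asymp1/(k\sqrt N)$ so that these components have total squared norm at most $1/2$. The rest of the unit norm of $x_z$ goes on coordinate $z$ of $\mathbb R^M$.

Note that $\sum_{j\in J}A_{cj}^2\le\varepsilon_1^2/4$. Define $A_{c0}>0$ by $A_{c0}^2=1-\frac12\sum_{j\in J}A_{cj}^2$ for write copies, and by $A_{c0}^2=1-\sum_{j\in J}A_{cj}^2$ for the others.

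**The distribution.** With probability $\pi$, draw a uniform lookup point and label it $+1$. Otherwise draw a uniform example from a uniform copy of $E$.

Let $z^1,\dots,z^n$ index the sampled lookup points, and put $X_I=\sum_i\chi_I(z^i)$. Call the sample *good* if:

- every cell example has frequency $\gtrsim1/(Nk)$;
- $\pi m/2\le n\le2\pi m$;
- $|X_I|\le n\xi_*$ for every $I\ne\emptyset$.

Chernoff bounds show that the first two conditions fail with probability $o(1/m)$. Given the second, Hoeffding's inequality bounds the failure probability of the third by $2Me^{-2k}\le2/m^2$. So the sample is good with probability at least $1-1/m$, and we assume this from now on. There are finitely many samples, so all later choices can be made for all good samples at once.

**The limit.** For $j\in J$, put
$$\psi_j(z)=\omega\,\mathrm{sgn}(b_\tau)\,(\chi_I(z)-\xi),\qquad Y_j=\mathrm{sgn}\sum_i\psi_j(z^i).$$
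The sum is nonzero because $\xi$ is irrational.

Call a pair $(c,j)$ *linked* if $A_{cj}>0$. A linked pair is *dormant* if $c$ is a write copy, $j\in J$ and $Y_j\ne\mathrm{sgn}(c)$. Every other linked pair is *live*. Changing $\omega$ flips $Y_j$, so $\sum_{j\text{ live}}A_{cj}^2=1$ for every copy.

Let $h_{cj}$ be the incoming weight of neuron $j$ along the vector $x_0$ of copy $c$. Let $a_{cj}$ be its outgoing weight to the port of $c$. Define $w^*$ by giving every copy the core weights of $\theta^*$, setting $h_{cj}=a_{cj}=sA_{cj}$ on live pairs, and setting everything else to zero.

**Lemma 7 (The limit is a lookup table).** *For large $C_1$ and $C_0$ and small $\kappa$, we have $f_{w^*}(x_z)>12\gamma$ if $x_z$ is in the sample, and $f_{w^*}(x_z)<0$ otherwise.*

*Proof.* By continuity it suffices to treat $\kappa=0$.

The carrier block gives the first-layer $\mathsf e$ an activation of order $C_1kN\eta$ and switches off $\mathsf i,\mathsf i'$, because the read blocks contribute only $O(kN\eta)$. The vector of activations in $J$ has norm $O(kN\eta)$. Private first-layer activations are $O(C_1k\eta)$. So, for large $C_1$ and $N$, the layer-2 preactivation $v_c$ of every copy lies in $\mathcal C$.

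By (c), only $\mathsf e$ is active in later hidden layers. The first shared layer after layer 2 sums over the copies. Each further shared layer, counting the output, multiplies the result by the number of copies of one sign. Thus
$$f_{w^*}(x_z)=((k+4)N)^{q-1}\sum_c\mathrm{sgn}(c)\,\Phi(v_c).$$

Positive and negative copies cancel, except at the ports of the write block. Neuron $j\in J$ has activation $2Ns\lambda\eta\,\sigma(\sum_{i\in I}z_i+1-\tau)$ if $\omega=1$, and zero otherwise. When $\omega=1$, we have $Y_j|b_\tau|=b_\tau\,\mathrm{sgn}(X_I-n\xi)$. By (3),
$$f_{w^*}(x_z)=2\Gamma s^2\lambda^2\eta N^2((k+4)N)^{q-1}\,\Sigma(z),\qquad\Sigma(z)=\sum_{I\ne\emptyset}\chi_I(z)\sum_{\xi\in\Xi}\mathrm{sgn}(X_I-n\xi).$$

The inner sum is within $2$ of $4MX_I/(n\xi_*)$. If $x_z$ occurs $n_z$ times in the sample, Fourier inversion gives $\sum_{I\ne\emptyset}\chi_I(z)X_I=Mn_z-n$. Hence
$$\Big|\Sigma(z)-\frac{4M(Mn_z-n)}{n\xi_*}\Big|\le2M.$$
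If $n_z=0$, then $\Sigma(z)\le-2M<0$. If $n_z\ge1$, then $\Sigma(z)\ge M^2/(n\xi_*)$, since $M\ge4n$. In that case $\lambda^2M^2\gtrsim k^{-3}$ and $n\xi_*\lesssim\sqrt{k\pi m}$ give
$$f_{w^*}(x_z)\gtrsim\frac{N^{q+1/2}}{k^{9/2}\sqrt{\pi m}}\ge\sqrt{C_0}.\qquad∎$$

## Appendix D. Proof of the Lower Bound

Fix $R$ as in Lemma 6. One last parameter $\Lambda$ will be taken very large. In this appendix, $o(1)$ refers to $\Lambda\to\infty$, uniformly in time. The constants $C$ and $O(\cdot)$ may depend on everything except $\Lambda$ and $t$. The symbols $\lesssim$ and $\gtrsim$ still hide only constants depending on $D$.

**Auxiliary neurons.** For each $z$, add a first-layer neuron $\mathsf o_z$ and a second-layer neuron $\mathsf g_z$. Add one *trunk* neuron to each of the layers $3,\dots,D-1$. The network has $\mathrm{poly}(m)$ neurons. Choose one copy in read block $-$, and call its private memory neuron the *clock*.

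These neurons keep the margins of the lookup points large while the cells grow. The clock confines the influence of the lookup points to the first instant of training.

**Initialization.** None of the following depends on the sample.

1. Each core has the weights of $R\theta^*$.
2. For write copies and $j\in J$, set $h_{cj}=-e^{-2\Lambda}$ and $a_{cj}=2RsA_{cj}$. For the other linked pairs, set $h_{cj}=a_{cj}=RsA_{cj}$.
3. For a linked pair, the incoming weights of $j$ on the space of $c$ are $h_{cj}x_0+\nu'$, where $\nu'=x_0-\nu/(\nu\cdot x_0)$. Note that $\nu'\cdot x_0=0$, and $\nu'\cdot x<0$ for the other $x\in E$.
4. The weights from the $\mathsf g_z$ through the trunk to the output are $1$. All other outgoing weights of these neurons are $0$.
5. The weight into $\mathsf g_z$ is $\Lambda\psi_j(z)$ from $j\in J$, and $-\Lambda^3$ from the clock. From each ordinary first-layer neuron it is $-C_2\Lambda$, where $C_2$ is large and independent of $\Lambda$.
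6. Any first-layer weight vector on the space of a copy that is still unspecified is $-\nu$. Any unspecified weight between hidden neurons is $-1$, except for those in item 8.
7. The weights on $\mathbb R^M$ are chosen so that, on $x_z$, the clock, $\mathsf o_z$ and all $j\in J$ have preactivation $1$, and the other $\mathsf o_{z'}$ have preactivation $-1$. The remaining weights on $\mathbb R^M$ are $0$.
8. The weight from $\mathsf o_z$ to $\mathsf g_z$ is chosen so that $f(x_z)=\Lambda$. This weight is $O(\Lambda^3)$, and it gives $\mathsf g_z$ the activation $\Lambda+O(1)$ on $x_z$.

Call the core weights and the coordinates $h_{cj},a_{cj}$ of live pairs *trained*. Call the coordinates orthogonal to them *frozen*. Let $\tilde w(t)$ be $w(t)$ with the frozen coordinates reset to their initial values. Let $w^{\rm tr}(t)$ be $w(t)$ with them set to zero. Write $u_z=f_w(x_z)$ and $t_1=\Lambda^{-2}$.

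**Lemma 8 (The trajectory).** *For large $\Lambda$, every gradient flow satisfies the following at all times.*

**(i)** *$\|w\|<\Lambda^4\rho(t)$, and $u_z>\Lambda/2+5\log(1+t)$ for every sampled $x_z$.*

**(ii)** *On an example of copy $c$, the core of $c$ has the same preactivation signs as in the cell. Every other hidden neuron has negative preactivation, except possibly the live memory neurons of $c$ when the example is $x_0$.*

**(iii)** *For $t\ge t_1$, every live pair has $h_{cj}>0$.*

*Moreover, for a bounded function $\tilde d(t)\to0$ that does not depend on $\Lambda$,*
$$\|w^{\rm tr}(t)/\rho(t)-w^*\|\le\tilde d(t)+o(1).\tag{4}$$

*Proof.* Condition (i) holds initially, and so does (ii), by the check in Step 3. We work up to the first time at which a condition fails, and show that all of them still hold strictly at that time.

By (i), the gradient of each sampled lookup point satisfies
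$$\|g_i\|\le e^{-\Lambda/3}(1+t)^{-4}.\tag{5}$$
By (ii), the gradient of a cell example involves only trained coordinates of its own copy. So the frozen coordinates move by $O(e^{-\Lambda/3})$ in total, and
$$u_z=f_{\tilde w}(x_z)+o(1)\,\rho^{D-1}.$$

Let $h$ be the trained incoming weight of the clock. In $\tilde w$, its activation on every lookup point is $1-\Delta(t)$, where
$$\Delta(t)=\min\{1,\ \eta(h(t)-h(0))\}.$$
In $\tilde w$, the preactivation of $\mathsf g_z$ on $x_z$ therefore differs from its initial value by
$$\Lambda^3\Delta(t)+O\big(\Lambda\,\|\tilde w(t)-w(0)\|\big).\tag{6}$$

**Step 1: The sample is recorded.** For $t\le t_1$, the trained coordinates move by $O(t)$. The clock is driven by its example $x_0$, so $t/C\le\Delta(t)\le Ct$.

On $x_z$, the neuron $\mathsf g_z$, the trunk and all $j\in J$ stay active, and the other $\mathsf g_{z'}$ stay inactive. By (6),
$$u_z(t)=\Lambda+\Lambda^3\Delta(t)+o(1).$$
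The derivative of $u_z$ with respect to the preactivation of $j$ is $\Lambda\psi_j(z)+O(1)$. For a write copy and $j\in J$, the lookup points therefore add to $\dot h_{cj}$ the amount
$$\kappa\,\mathrm{sgn}(c)\,\frac\Lambda m\,e^{-\Lambda-\Lambda^3\Delta(t)}\Big(\sum_i\psi_j(z^i)+o(1)\Big).$$
This is positive for live pairs and negative for dormant ones. Its integral over $[0,\Lambda^{-3}]$ already has magnitude at least $\Lambda^{-2}e^{-\Lambda}/C$.

The cell examples add a nonnegative amount to $\dot h_{cj}$, and they add nothing while $h_{cj}<0$. So live pairs have $h_{cj}(t_1)>0$. Dormant pairs stay negative and reach
$$h_{cj}(t_1)\le-\Lambda^{-2}e^{-\Lambda}/C.\tag{7}$$

**Step 2: Each copy trains as one cell.** Fix $c$ and take $t\ge t_1$. Let $p_x$ be the sample frequencies of its examples. Up to errors bounded by (5), its live pairs satisfy
$$\dot h_{cj}=\mu a_{cj},\qquad\dot a_{cj}=\mu h_{cj},\qquad\mu=p_{x_0}|\ell'(u_{x_0})|\,\delta_{\mathsf p}>0.$$
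Form the vectors $P=(a_{cj}+h_{cj})_j$ and $Q=(a_{cj}-h_{cj})_j$ over live $j$. Up to errors of the same order, $\dot P=\mu P$ and $\dot Q=-\mu Q$. Put
$$a=\tfrac12(\|P\|+\|Q\|),\qquad h=\tfrac12(\|P\|-\|Q\|).$$
Then $ah=\sum_ja_{cj}h_{cj}$, which is the memory input to the port. Also $\dot h=\mu a$ and $\dot a=\mu h$, up to such errors.

Let $\theta_c$ consist of these two scalars and the core of $c$, with the output sign restored if $c$ is negative. It satisfies the differential inequality of Lemma 6. At time $t_1$,
$$P=2Rs\,(A_{cj})_j+o(1),\qquad\|Q\|\le Rs\varepsilon_1+o(1).$$
So $\|\theta_c(t_1)-R\theta^*\|\le\varepsilon_1R$, and Lemma 6 applies from time $t_1$. The same estimate on $\theta_c$ holds directly for $t\le t_1$.

Since $\mu>0$, the vector $Q$ stays bounded and $P(t)=e^{\int\mu}(P(t_1)+o(1))$. Together with Lemma 6, this proves (4).

Lemma 6 also gives $\mu\ge(1+t)^{-3}/C$. Each live $a_{cj}$ stays above $1/C$, because $h_{cj}>0$. Comparing with (5), we get $\dot h_{cj}\ge(1+t)^{-3}/C$. This preserves (iii), and it shows that $\Delta(t)\ge\min\{t,1\}/C$.

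**Step 3: The copies do not interact.** Write $r_c=\|\theta_c\|$, and consider an example $x$ of copy $c$. We check (ii) layer by layer.

The core of $c$ keeps its signs by Lemma 6. The weights near $-1$ from its live memory neurons only lower preactivations that are already negative.

First-layer neurons that neither belong to $c$ nor are linked to it have preactivation $-\nu\cdot x+o(1)<0$. If $x\ne x_0$, linked neurons have preactivation $h_{cj}\,x_0\cdot x+\nu'\cdot x+o(1)<0$. If $x=x_0$, dormant neurons have preactivation $h_{cj}$, which is negative by Steps 1 and 4.

A later neuron outside $c$, other than a $\mathsf g_z$, receives at most three kinds of input.

- Private neurons of $c$ have weights near $-1$, and by (a) at least one is active.
- Shared core neurons either have weights near $-1$, or send a negative total by (b).
- If $x=x_0$, the port of another copy $c'$ receives input from $J$. By Cauchy–Schwarz this is at most $(2sr_c)(3sr_{c'})$, including the dormant weights of $c'$. By (b), the input from $\mathsf e,\mathsf i,\mathsf i'$ is below $-20s^2r_cr_{c'}$. All other weights from $J$ to these neurons are near $-1$.

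In every case the total is negative. Finally, $\mathsf g_z$ receives $O(\Lambda r_c)$ from $J$. This is outweighed by the ordinary first-layer neurons when $C_2$ is large.

**Step 4: The record is not overwritten.** Take $t\ge t_1$ and a sampled $x_z$. In $\tilde w$, the neurons $\mathsf g_{z'}$ affect the output only through the trunk, with positive weights. All frozen weights other than those entering the $\mathsf g_{z'}$ are $O(1)$. Also $\|\tilde w(t)-w(0)\|=O(\min\{t,\rho\})$. Hence, by (6),
$$u_z\ge\Lambda+\Lambda^3\Delta(t)-O(\Lambda\min\{t,\rho\})+f_{w^{\rm tr}}(x_z)-O(\rho^{D-1}).$$

Treating $t\le1$ and $t\ge1$ separately gives
$$\Lambda^3\Delta(t)-O(\Lambda\min\{t,\rho\})\ge\Lambda/C-\rho^2.$$
By (4) and Lemma 7, $f_{w^{\rm tr}}(x_z)\ge11\log(e+t)-O(1)$. Since $D\ge3$, we have $\rho^2+O(\rho^{D-1})\le\log(e+t)+O(1)$. Therefore
$$u_z\ge(1+1/C)\Lambda+5\log(1+t).$$
As $\|w\|=O(\Lambda^3+\rho)$, condition (i) is preserved.

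This bound also shows that, after $t_1$, the lookup points move any weight by at most $\Lambda^{O(1)}e^{-(1+1/C)\Lambda}$ in total. By (7), dormant pairs stay negative. So no condition ever fails. ∎

*Proof of Theorem 2.* **Errors.** At $t=0$, every point in the support has positive margin. By Lemmas 6 and 8, the training margins stay positive and tend to infinity.

For fixed $\Lambda$, the frozen coordinates are bounded in time. So (4) gives
$$\limsup_{t\to\infty}\|w(t)/\rho(t)-w^*\|=o(1).$$
By Lemma 7 and homogeneity, if $\Lambda$ is large then every unseen lookup point is misclassified for all large $t$. These points have probability at least $\pi(1-m/M)\ge\pi(1-1/m)$.

**Coherence.** Fix a cut $K$, defined by a set $U$, and a copy $c$. Let $v_c$ agree with the trained weights of $c$ on edges leaving $U$, and with their negatives on edges entering $U$. Let it be zero elsewhere. Then $\|v_c\|\lesssim r_c$.

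The margin of an example $x$ of $c$ is a sum, over active paths, of products of trained weights. Every input–output path leaves $U$ exactly once more than it enters. Hence
$$v_c\cdot\nabla u_x=u_x\gtrsim r_c^D,\qquad\|\nabla u_x\|\lesssim r_c^{D-1}.$$

Put $Z_c=\sum_xp_x|\ell'(u_x)|$, and let $p_{\min}$ be the least frequency of any cell example. On $K$, copy $c$ contributes a vector of norm $\gtrsim Z_cr_c^{D-1}$ to the mean gradient. It contributes $\lesssim Z_c^2r_c^{2D-2}/p_{\min}$ to the mean squared norm.

Different copies use disjoint weights, so their contributions to the mean gradient are orthogonal. By (5) and the bound $Z_c\ge(1+t)^{-3}/C$, the lookup points are negligible in both quantities. Since $D'\ge3$, we conclude that
$$\alpha_K(t)\gtrsim p_{\min}\gtrsim\frac1{Nk}\gtrsim(\pi m)^{-1/D'}(\log m)^{-4}.\qquad∎$$
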